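# Limits of dynamic programming for optimal hypersurface decision trees

Claude

*Autonomous unpublished manuscript*

## Abstract

He (2025a) derives dynamic programs for optimal decision trees whose splits are polynomial hypersurfaces. On $N$ points, with $G$ parameters per split, they examine about $N^{Gd}$ cases for depth $d$ and about $N^{GK}$ cases for $K$ splits. We show how far these programs can be improved by any method built from minimization and addition, with arbitrary subproblems and unlimited caching.

For depth $d$, the optimal exponent is $G(d-\log_2 d)\pm O(G)$. We give an algorithm and an unconditional lower bound that are at most two levels of the tree apart. When $G\neq4$, they agree up to a constant factor for a positive fraction of all depths. For size $K$, the exponent is at least $GK/2-3G^2$. The results hold in every fixed dimension $D\ge2$ and every degree, except for lines in the plane. In particular, they hold for planes in $\mathbb R^3$ and conics in $\mathbb R^2$.

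## 1 Introduction

A hypersurface decision tree tests the sign of a polynomial of degree at most $M$ in $D$ variables at each branch node. Such a test has
$$G=\binom{D+M}{D}-1$$
parameters and splits $N$ points in $O(N^G)$ ways. He (2025a) gives generic algorithms for the optimal decision tree (ODT) problem with these tests. The depth-constrained recursion $\mathit{odt}_{\mathrm{depth}}$ pays a factor $N^G$ per level. The size-constrained algorithms, developed further in He (2025b), pay a factor $N^G$ per split.

It is not clear that this growth is necessary. For axis-parallel splits, dynamic programming (DP) over boxes finds a smallest tree with exponent $2D+1$, whatever the size of the tree (Kobourov et al., 2023). For hyperplanes, the problem is NP-hard in $\mathbb R^3$ (Das and Goodrich, 1997) and hard to approximate in high dimension (Grigni et al., 2000), but these results do not identify an exponent. The usual route to exponents is conditional, and refutations of both the exponential time hypothesis and the hyperclique hypothesis were announced in 2026 (see MIT Hardness Group et al., 2026; Fischer, 2026).

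He (2025a) also discusses the *non-existence* of DP solutions, arguing that two particular generators lack monotonicity. We ask the same question of all recursions at once. Define
$$j(d)=\min\{\,j\in\mathbb N: 2^{d-j}-1\le j\,\}=d-\log_2d+O(1).$$
Our contributions, for $D\ge2$ and $G\ge3$, are as follows.

- **Lower bound for depth-constrained trees**: Every pure dynamic program needs $\Omega(N^{G(j(d)-2)})$ operations. If $G\ne4$, it needs $\Omega(N^{Gj(d)})$ for a positive fraction of all depths (Theorem 6 and Corollary 7).
- **A matching algorithm**: $O(N^{Gj(d)+\epsilon})$ operations suffice, and the $\epsilon$ can be dropped for almost all depths (Theorem 1). For planes in $\mathbb R^3$ and $d=20$, for example, the optimum is $\Theta(N^{48})$, against $N^{60}$ for $\mathit{odt}_{\mathrm{depth}}$.
- **Lower bound for size-constrained trees**: Every pure dynamic program needs $\Omega(N^{G(K-6G+6)/2})$ operations (Theorem 5). For large $K$, the exponent $GK$ can at best be roughly halved.

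To our knowledge, these are the first unconditional lower bounds on DP for hyperplane or hypersurface trees whose exponents grow with the tree.

Section 2 defines the problem and the model, and Section 3 collects standard facts. Section 4 gives the algorithm and a general lower-bound criterion. Section 5 constructs the hard data, and Section 6 concludes.

## 2 What counts as a dynamic program, and why it matters

Let $xs$ be a list of $N$ distinct points in $\mathbb R^D$. A *splitting rule* is a nonzero polynomial $P$ of degree at most $M$. It separates $\{P\ge0\}$ from $\{P<0\}$, and either part may be empty. Leaves are labelled $0$ or $1$.

A *cost table* gives a cost $c(p,i)\ge0$ for predicting $i$ at $p$. This is the weighted 0-1 loss, where a point may occur with both labels. For a class $\mathcal T$ of trees, put
$$\mathrm{OPT}(c)=\min_{T\in\mathcal T}\sum_{p\in xs}c(p,T(p)).$$

**Definition (Pure dynamic program).** A pure dynamic program for $xs$ and $\mathcal T$ is an acyclic circuit whose inputs are affine functions of $c$. Each gate computes the minimum or the sum of two earlier values. The output must equal $\mathrm{OPT}(c)$ for every cost table.

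Let $L_{\mathrm{depth}}(N,d)$ be the number of gates needed for trees of depth at most $d$, in the worst case over lists of $N$ points. Define $L_{\mathrm{size}}(N,K)$ likewise for trees with at most $K$ branch nodes.

This is the tropical circuit model of DP (Jerrum and Snir, 1982; Jukna, 2015), strengthened by free affine inputs. Korhonen (2021) and Kluk and Nederlof (2025) use tropical circuits for graph problems. The circuit may depend arbitrarily on the positions of the points. The model therefore contains:

- He's recursion $\mathit{odt}_{\mathrm{depth}}$ and all three of his size-constrained algorithms;
- every scheme for caching their subproblems;
- counting by subtraction, as in the depth-two routine of Brita et al. (2025);
- recursions whose subproblems are not subtrees at all.

The model does not contain pruning that depends on the numerical costs, such as thinning against an incumbent solution. Our lower bounds make no claim about such pruning, or about unrestricted algorithms.

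## 3 Notations and auxiliary facts

Throughout, $D\ge2$, $M\ge1$ and $G\ge3$. The last condition excludes only $(D,M)=(2,1)$. Implied constants may depend on $D,M,d,K$ and $\epsilon$. We write $\rho$ for the largest even integer below $G$, so $\rho\ge\max(G-2,G/2)$.

A *side* of an $m$-point set $A$ is a subset $\{p\in A:P(p)\ge0\}$. By adding a small constant to $P$, we may assume that $P$ has no zero in $A$. Sides thus correspond to the open cells of a central arrangement of $m$ distinct hyperplanes in the coefficient space $\mathbb R^{G+1}$. There are $O(m^G)$ sides. They are closed under complement, and they are connected by steps that add or remove one point.

**Fact 1 (Descartes' rule).** A nonzero linear combination of $k$ distinct powers of $\xi$ has at most $k-1$ positive zeros, counted with multiplicity.

**Fact 2 (Cuttings; Chazelle, 1993).** Given $m$ hyperplanes, a simplex in $\mathbb R^G$ and $s>1$, the simplex can be subdivided into at most $C_Gs^G$ simplices, each of whose interiors meets at most $m/s$ of the hyperplanes. For fixed $s$ this takes $O(m)$ time.

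**Fact 3 (Nets for rectangles).** For every $n$, some set of $O(n)$ points meets every axis-parallel rectangle in $[-1,1]^2$ of area at least $1/(4n)$.

Fact 3 follows from the van der Corput set (Matoušek, 1999), which has one point in every dyadic box of area $2^{-k}$ in the unit square. Every rectangle contains a dyadic box of at least $1/16$ of its area.

## 4 Algorithmic foundation

### 4.1 A faster dynamic program for depth-constrained trees

We optimize all splits in the lowest $\log_2d+O(1)$ levels together, for all choices of their ancestors at once. As those splits are localized, most points receive a fixed prediction and can be summed out. This follows the simplify-and-recurse pattern of Chan (2013). Auer et al. (1995) saved one level for axis-parallel trees of depth two.

**Theorem 1 (Upper bound).** *For $d\ge3$ and every $\epsilon>0$,*
$$L_{\mathrm{depth}}(N,d)=O(N^{Gj(d)+\epsilon}).$$
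*If $2^{d-j(d)}\le j(d)$, this holds with $\epsilon=0$. The program can be built and evaluated within the same bound on a real RAM.*

*Proof.* Put $j=j(d)\ge2$, $h=d-j$ and $r=2^h-1\le j$. It suffices to compute the optimal depth-$h$ cost on $t_1\cap\dots\cap t_j$ for every $j$-tuple $t$ of sides of $xs$. The usual recursion then handles the top $j$ levels in $O(N^{Gj})$ operations.

Since trivial splits are allowed, the depth-$h$ tree may be taken complete. Fix its leaf labels, for which there are $O(1)$ choices. Normalize each of its $r$ coefficient vectors to have $\ell_1$-norm one. The unit $\ell_1$-sphere consists of $O(1)$ simplices of dimension $G$. A *box* is a product of $r$ open $G$-simplices on this sphere.

Let $B$ be a box, $A\subseteq xs$, and $t$ a $j$-tuple of sides of $A$. Define $U(B,A,t)$ as the least cost on $t_1\cap\dots\cap t_j$ of a tree with coefficients in $B$ whose polynomials have no zero in $A$. We need these values for $A=xs$ and $O(1)$ boxes. If $A$ is empty, they are zero.

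Let $m=|A|$ and fix a constant $s>2r$. Apply Fact 2 to each factor of $B$, with the hyperplanes $\{P:P(p)=0\}$ for $p\in A$. This gives at most $(C_Gs^G)^r$ boxes $B'$ whose union is dense in $B$.

For each $B'$, let $A'$ consist of the points whose hyperplane meets a factor of $B'$. Then $|A'|\le rm/s$. Every other point $p$ has a fixed prediction $i_{B'}(p)$ throughout $B'$. Hence
$$U(B,A,t)=\min_{B'}\Big[U(B',A',t|_{A'})+\sum_{p\in(t_1\cap\dots\cap t_j)\setminus A'}c\big(p,i_{B'}(p)\big)\Big].$$

Over all $t$, this step uses $O(m^{Gj})$ gates. It also takes $O(m^{Gj})$ time. Listing the sides, their adjacencies and their restrictions costs $O(m^{G+2})$. For fixed $t_1,\dots,t_{j-1}$, each sum is updated in constant time as $t_j$ traverses a spanning tree of one-point steps.

The total cost therefore satisfies
$$W(m)\le(C_Gs^G)^r\,W(rm/s)+O(m^{Gj}).$$
The critical exponent $r\log(C_Gs^G)/\log(s/r)$ tends to $Gr$ as $s$ grows. For large $s$ it is below $Gj+\epsilon$, and it is below $Gj$ if $r<j$. ∎

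### 4.2 Non-existence of small dynamic programs

If two solutions use the same gate, the parts computed at that gate can be exchanged. Classical lower bounds apply when no nontrivial exchange is possible (Schnorr, 1976; Gashkov and Sergeev, 2012). In our construction some splits can be exchanged independently of the rest, so we need a criterion that tolerates this.

Let $\mathcal Y\subseteq\{0,1\}^N$ be the set of labelings of $xs$ produced by trees in $\mathcal T$.

**Definition (Core).** Let $a,a'\in\mathcal Y$. A *core* of this pair is a nonempty set $Z$ of points at which $a$ and $a'$ differ, with the following property. For every probability distribution on $\mathcal Y$ with mean $(a+a')/2$, each labeling in its support equals $a$ on all of $Z$ or equals $a'$ on all of $Z$.

**Lemma 2 (Core criterion).** *Let $\mathcal A\subseteq\mathcal Y$ have at least two elements. Suppose each unordered pair in $\mathcal A$ is assigned a core $Z(a,a')$, and*
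$$Z(a,a')\cap\big(Z(a,a'')\cup Z(a',a'')\big)\ne\varnothing\tag{1}$$
*for all distinct $a,a',a''\in\mathcal A$. Then every pure dynamic program has at least $|\mathcal A|/2$ minimum gates.*

*Proof.* Substitute $c(p,0)=1$ and $c(p,1)=1+w_p$ with $w\in(-1,1)^N$, and add $-N$ to the output. The circuit now computes
$$F(w)=\min_{b\in\mathcal Y}\langle b,w\rangle.$$
Let $F_g$ be the function computed at a gate or input $g$.

For each $a\in\mathcal A$, put $w^a_p=\frac12-a_p$. Then $a$ is the unique minimizer at $w^a$. At every minimum gate, let $a$ *select* an input that is smallest at $w^a$. Replacing each minimum gate by its selected input turns $F_g$ into an affine function $\varphi^a_g\ge F_g$, with equality at $w^a$. At the output this function is $\langle a,\cdot\rangle$, because $F=\langle a,\cdot\rangle$ near $w^a$.

Say that $a$ *uses* $g$ if $g$ is reached from the output through inputs of sum gates and selected inputs of minimum gates. Along such a path, add up the affine functions of the other inputs of the sum gates. This gives an affine $\beta$ with
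$$\langle a,\cdot\rangle=\varphi_g^a+\beta,\qquad F\le F_g+\beta.$$

*Exchange.* Let $a\ne a'$ both use $g$, and put $\delta=\varphi_g^{a'}-\varphi_g^a$. The last display and its counterpart for $a'$ give
$$\langle a,\cdot\rangle+\delta\ge F,\qquad\langle a',\cdot\rangle-\delta\ge F.$$
Evaluating at $0$ shows that $\delta$ is linear, so we regard it as a vector. By homogeneity and the separation theorem, both $a+\delta$ and $a'-\delta$ lie in $\operatorname{conv}\mathcal Y$.

These two vectors average to $(a+a')/2$. Thus $\delta_p=0$ wherever $a_p=a'_p$. Moreover, if $\mu$ is a distribution on $\mathcal Y$ with mean $a+\delta$, its support is contained in that of a distribution with mean $(a+a')/2$. So the number
$$\lambda_g(a,a')=\frac{\delta_p}{a'_p-a_p}=\Pr_{b\sim\mu}[\,b_p=a'_p\,]$$
is the same for all $p\in Z(a,a')$. It is symmetric in $a$ and $a'$.

*Consistency.* Let distinct $a,a',a''$ use $g$. If $p\in Z(a,a')\cap Z(a,a'')$, then $a'_p=a''_p$. So $\varphi_g^{a'}$ and $\varphi_g^{a''}$ have the same coefficient of $w_p$, and $\lambda_g(a,a')=\lambda_g(a,a'')$. By (1), each of the three values of $\lambda_g$ on this triple equals another one, so all three are equal. It follows that all pairs of users of $g$ give one value $\lambda_g$.

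*Counting.* Call $g$ *live* if it has at least two users and $\lambda_g\ne0$. The output is live, and no input of the circuit is live. Given $a$, walk from the output through live gates that $a$ uses.

- At a sum gate, both inputs inherit all its users, and their values of $\lambda$ add up to $\lambda_g$. Move to a live input.
- At a minimum gate, suppose another user selects the same input as $a$. That input has the same value of $\lambda$, so move to it. Otherwise stop.

The walk must stop at a minimum gate where $a$ is the only user making its selection. At most two elements of $\mathcal A$ stop at any one gate. ∎

## 5 Geometric foundation

### 5.1 Hypersurfaces as graphs of functions

One planar picture will serve for all $D$ and $M$.

**Lemma 3 (Graph representation).** *There is a space $V$ spanned by $G$ distinct powers $e_1,\dots,e_G$ of $\xi$, including $1,\xi,\xi^2$, with the following property. Every finite set of points $(\xi,y)$ with $\xi>0$ corresponds bijectively to a data list in general position in $\mathbb R^D$ such that:*

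1. *For each $f\in V$, the partition into $\{y>f(\xi)\}$ and $\{y\le f(\xi)\}$ is induced by a splitting rule.*
2. *Each partition induced by a splitting rule is a* weak split: *for some nonzero $(t,q)\in\mathbb R\times V$, the function $ty-q(\xi)$ is nonnegative on one part and nonpositive on the other.*

*Proof.* For small $\tau>0$, map $(\xi,y)$ to
$$x_1=\xi,\qquad x_2=\xi^M+\tau y,\qquad x_i=\xi^{(M^2+1)^{i-2}}\quad(3\le i\le D).$$
At $\tau=0$, a monomial $x^\alpha$ of degree at most $M$ becomes a power of $\xi$. In base $M^2+1$, its exponent has digits $\alpha_1+M\alpha_2,\alpha_3,\dots,\alpha_D$. The only two monomials with equal exponents are $x_2$ and $x_1^M$. Let $V$ be spanned by the resulting $G$ powers. It contains $\xi^2$ because $M\ge2$ or $D\ge3$.

The monomials other than $x_2$, together with $(x_2-x_1^M)/\tau$, form a basis of the polynomials of degree at most $M$. As $\tau\to0$, their values tend to $(e_1(\xi),\dots,e_G(\xi),y)$. This remains true if, for each $\tau$, we perturb the data slightly enough into general position.

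Raising $f$ by a small constant makes the partition in part 1 strict, so it persists for small $\tau$. A partition that occurs for arbitrarily small $\tau$ is a weak split, by taking a limit of unit coefficient vectors. There are finitely many partitions, so one small $\tau$ serves for all of them. ∎

### 5.2 Frames, pins and links

We fix one tree and perturb its curves. Let $J\subset(0,\infty)$ be a compact interval, and put $\|q\|=\max_J|q|$ for $q\in V$. All points below lie over the interior of $J$.

**Definition (Frame and pin).** A *frame* is a tree with labelled leaves and distinct functions $f_v\in V$ at its branch nodes. A point goes to the upper child of $v$ if $y>f_v(\xi)$, and otherwise to the lower child. We require that the predicted label changes across some arc of every curve $y=f_v(\xi)$.

A *pin* of two nodes is a point $\pi$, with abscissa $\xi_\pi$, such that:

- their curves cross transversally at $\pi$, and no other curve passes through $\pi$;
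- exactly three of the four adjacent quadrants have the same label.

A node with a pin automatically has the required arc. Distinct pins on one curve have distinct abscissae.

**Definition (Setting and link).** A *setting* $q$ assigns to each branch node a function $q_v\in V$ with $\|q_v\|\le1$. For two settings write $\Delta_v=q'_v-q_v$. Nodes $u$ and $v$ are *$n$-linked* if one of their pins satisfies
$$|\Delta_u(\xi_\pi)|\,|\Delta_v(\xi_\pi)|\ge1/n.$$

The next theorem rests on the fact that $O(n)$ data points suffice to stop any two linked nodes from being exchanged separately.

**Theorem 4 (From links to lower bounds).** *Fix a frame with $K$ branch nodes. Let $\mathcal T$ be a class of trees with at most $K$ branch nodes that contains all trees of the frame's shape. Let $Q$ be a finite family of at least two settings. Suppose each unordered pair in $Q$ is assigned a nonempty node set $S(q,q')$ such that:*

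*(a) $S(q,q')$ lies in one component of the graph of $n$-links, and $\|\Delta_v\|\ge1/n$ for all $v\in S(q,q')$.*

*(b) For all distinct $q,q',q''$, some $v\in S(q,q')$ belongs to $S(q,q'')$ unless $q_v=q''_v$, and belongs to $S(q',q'')$ unless $q'_v=q''_v$.*

*Then there is a list of $O(n)$ points in general position on which every pure dynamic program for $\mathcal T$ has at least $|Q|/2$ gates.*

*Proof.* **The data.** For each node $v$, choose $(K+1)G$ points on an arc of its curve across which the label changes, away from all other curves. By Fact 1, there is an integer $C\ge1$ such that every $q\in V$ satisfies
$$\|q\|\le C\max|q(\xi)|,\tag{2}$$
where the maximum is over any $G$ of the abscissae chosen for one node.

Put $m=20C^2n$, and let $\varepsilon>0$ be small. At each chosen abscissa $\xi$ of $v$, place a *ruler*, consisting of the points
$$\big(\xi,\ f_v(\xi)+\varepsilon i/m\big),\qquad i=-2m,\dots,2m.$$
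We call $i/m$ the *offset* of the point.

Near a pin of $u$ and $v$, transversality makes
$$\alpha=\frac{y-f_u(\xi)}{\varepsilon},\qquad\beta=\frac{y-f_v(\xi)}{\varepsilon}$$
local coordinates. In these coordinates place a *patch*, consisting of the net of Fact 3 and the four corners $(\pm2,\pm2)$.

There are $O(n)$ points in total. Each ruler and patch has diameter $O(\varepsilon)$. Take $\varepsilon$ so small that $\|f_u-f_v\|>4C\varepsilon$ for $u\ne v$, and that the following hold for all $r\in V$ with $\|r\|\le2C$:

- A ruler or patch not belonging to $v$ lies strictly on the same side of $f_v+\varepsilon r$ as of $f_v$.
- The values of $r$ at the abscissae of a pin and of any point in its patch differ by at most $1/m$.

Transfer the points to $\mathbb R^D$ by Lemma 3. A setting $q$ gives a labeling in $\mathcal Y$, namely that of the frame with curves $f_v+\varepsilon q_v$.

Fix distinct $q,q'\in Q$ with labelings $a,a'$, and a distribution on $\mathcal Y$ with mean $(a+a')/2$. For each labeling $b$ in its support, fix a tree producing it. Note that $b$ agrees with $a$ wherever $a'$ does.

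**Step 1: the tree uses the frame's curves.** The two ends of every ruler have different labels in $b$, so some split separates them. Each node $v$ has $(K+1)G$ rulers, so one weak split $(t,g)$ separates the ends of at least $G$ of them.

The function $ty-g(\xi)$ vanishes somewhere on each of these $G$ vertical segments. If $t=0$, Fact 1 gives $g=0$, which is excluded. So the split follows a curve $f_v+\varepsilon r_v$, and (2) gives $\|r_v\|\le2C$.

Distinct nodes obtain distinct splits, and this accounts for all the splits of the tree. Hence the labels on a ruler or patch depend only on the one or two curves belonging to it.

**Step 2: each curve follows $q$ or $q'$.** On a ruler, $b$ is a step function with the same end labels as $a$ and $a'$. The mean of a random step function determines the distribution of the position of its step. So $b$ equals $a$ or $a'$ on the whole ruler. Accordingly, $r_v(\xi)$ is within $1/m$ of $q_v(\xi)$ or of $q'_v(\xi)$.

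At least $G$ rulers of $v$ make the same choice. By (2),
$$\|r_v-q_v\|\le C/m\qquad\text{or}\qquad\|r_v-q'_v\|\le C/m.\tag{3}$$

Call a ruler of $v$ *wide* if $|\Delta_v(\xi)|>2C/m$. If $v$ has a wide ruler, exactly one alternative in (3) holds. Put $\sigma_v=0$ in the first case and $\sigma_v=1$ in the second. Since $C+1\le2C$, on every wide ruler $b$ equals $a$ if $\sigma_v=0$, and equals $a'$ if $\sigma_v=1$. The labelings $a$ and $a'$ differ on a wide ruler, so $\mathbb E\sigma_v=1/2$.

We also record a consequence of (2):
$$\|\Delta_v\|\ge\frac1{2n}\ \Longrightarrow\ |\Delta_v(\xi)|\ge\frac{10C}m\ \text{ on some ruler of }v.\tag{4}$$

**Step 3: linked nodes make the same choice.** Let $u$ and $v$ be $n$-linked at $\pi$. Each of $|\Delta_u(\xi_\pi)|$ and $|\Delta_v(\xi_\pi)|$ is at most $2$, so each is at least $1/(2n)$. By (4), $\sigma_u$ and $\sigma_v$ are defined.

By (3), $\|r_u\|,\|r_v\|<2$. The four corners of the patch therefore lie in the four quadrants of the tree's two curves. They force these quadrants to be labelled as in the frame.

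Take the middle half of the interval between $q_u(\xi_\pi)$ and $q'_u(\xi_\pi)$, and do the same for $v$. The product of these two intervals has area at least $1/(4n)$, so it contains a patch point $p$. Each coordinate of $p$ is at distance at least $1/(8n)>(C+1)/m$ from both ends of its original interval.

Thus $\sigma_u$ determines the side of the curve of $u$ on which $p$ lies, and its two values give opposite sides. The same holds for $v$. Since exactly three quadrants have the same label,
$$b_p=k_0+k_1\sigma_u+k_2\sigma_v\pm\sigma_u\sigma_v,$$
with coefficients independent of $b$. The right side equals $a_p$ at $(0,0)$ and $a'_p$ at $(1,1)$. Taking expectations gives $\mathbb E[\sigma_u\sigma_v]=1/2$. Hence $\mathbb E(\sigma_u-\sigma_v)^2=0$, and $\sigma_u=\sigma_v$ throughout the support.

**Step 4: the cores.** Let $Z(a,a')$ consist of the points where $a$ and $a'$ differ on wide rulers of nodes in $S(q,q')$. By (a), (4) and Steps 2 and 3, this is a core. In particular, $a\ne a'$.

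To check (1), let $q''$ be a third setting, with labeling $a''$. Take $v$ from (b) and a ruler from (4). By symmetry, assume $q_v(\xi)<q'_v(\xi)$, and consider the midpoint of these two values.

- If $q''_v(\xi)$ is at least the midpoint, the ruler is wide for $q,q''$, and $v\in S(q,q'')$. The lowest point with offset above $q_v(\xi)$ lies in $Z(a,a')\cap Z(a,a'')$.
- Otherwise the ruler is wide for $q',q''$, and $v\in S(q',q'')$. The highest point with offset at most $q'_v(\xi)$ lies in $Z(a,a')\cap Z(a',a'')$.

Lemma 2 now applies. ∎

Adding data points cannot make the problem easier, since their costs may be set to zero. The bounds below therefore hold for all large $N$.

### 5.3 Complexity of size-constrained trees

**Theorem 5 (Lower bound for size).** *If $K>6(G-1)$, then*
$$L_{\mathrm{size}}(N,K)=\Omega\big(N^{G(K-6G+6)/2}\big).$$

*Proof.* **The frame.** Let $J=[1/2,K+1]$. Take a chain of nodes $1,\dots,K$ with
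$$f_v(\xi)=-\delta^v(\xi-v)^2,$$
for a small constant $\delta>0$. The lower child of $v$ is a leaf labelled $v\bmod2$. The upper child is node $v+1$, or a leaf labelled $(K+1)\bmod2$ if $v=K$.

For $u<v$, the two curves cross transversally at $\xi=u+O(\sqrt\delta)$, at height $-\Theta(\delta^v)$. Any other curve $w$ has height $-\Theta(\delta^w)$ there. It passes below the crossing if $w<v$ and above it if $w>v$.

Near the crossing, the label is therefore constant below $f_u$, and above $f_u$ it changes across $f_v$. So every pair of nodes has a pin. Fix one for each pair.

By Fact 1, there is a constant $\gamma>0$ such that every $\Delta\in V$ satisfies $|\Delta(\xi_\pi)|\ge\gamma\|\Delta\|$ at all but $G-1$ of the pins on any one curve. Call the exceptions *poor* for $\Delta$.

**The settings.** Put $g=2(G-1)$. Greedily choose words $z$ of length $K$ over the alphabet $\{0,\dots,s-1\}^G$ that pairwise differ in more than $3g$ positions. This gives $\Omega(s^{G(K-3g)})$ words. For a small constant $c>0$, set
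$$q_v=\frac cs\sum_{i=1}^G z_{v,i}\,e_i.$$

Fix two of these settings. Each node at which they differ has $\|\Delta_v\|=\Omega(1/s)$. For a suitable $n=O(s^2)$, two differing nodes are therefore $n$-linked unless their pin is poor for one of them.

Suppose the differing nodes are partitioned into sets $A$ and $B$ with no link between them. Then $|A||B|\le(G-1)(|A|+|B|)$, so $\min(|A|,|B|)\le g$.

Now consider the components of the link graph on the differing nodes. If all had size at most $g$, some union of them would have size in $(g,2g]$. Its complement would have size above $g$, a contradiction. So one component has size above $g$, and it omits at most $g$ differing nodes. Let it be $S(q,q')$.

Condition (a) holds. Also $|S(q,q')|>2g$, while each of $S(q,q'')$ and $S(q',q'')$ omits at most $g$ of its differing nodes. This gives (b). Theorem 4 applies with $N=O(s^2)$. ∎

### 5.4 Complexity of depth-constrained trees

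In Theorem 5, each parameter takes only about $\sqrt N$ values, because two tiny changes are not linked. To use $N$ values per parameter, we let the many nodes near the leaves *amplify* tiny changes near the root.

Künnemann (2022) and Gorbachev and Künnemann (2023) obtain a similar effect for boxes by copying digits in reverse order. Here each pin sees a different linear combination of the parameters, so we use a metric substitute. For integers $z\ne z'$, the fractional parts of $z\sqrt2$ and $z'\sqrt2$ satisfy
$$|z-z'|\cdot\big|\{z\sqrt2\}-\{z'\sqrt2\}\big|\ge\tfrac14.\tag{5}$$
Indeed, let $k=|z-z'|$ and let $p$ be the integer nearest to $k\sqrt2$. Then $|k\sqrt2-p|=|2k^2-p^2|/(k\sqrt2+p)\ge1/(4k)$.

**Theorem 6 (Lower bound for depth).** *Let $1\le j<d$ and $1\le\kappa\le\rho$ be integers with*
$$2^{d-j+1}-2\ \ge\ \frac{Gj}\kappa+\frac{2(G-1)}{\rho-\kappa+1}.\tag{6}$$
*Then $L_{\mathrm{depth}}(N,d)=\Omega(N^{Gj})$.*

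*Proof.* **The frame.** Let $J=[1/2,j+1]$ and $I_l=(l,l+\frac12)$ for $1\le l\le j$. Choose a nonzero $\psi_l\in V$ that vanishes at $\rho$ points of $I_l$, and also at $j+2$ if $G$ is even.

These are $G-1$ conditions, so $\psi_l$ exists. By Fact 1, its zeros are simple and it has no other positive zeros. Since $\rho$ is even, we may take $\psi_l>0$ on $J\setminus I_l$. It is negative somewhere in $I_l$.

The frame is a complete tree of depth $d$. Let $u_1,\dots,u_j$ be the path that starts at the root and follows upper children. Put
$$f_{u_l}=-\psi_l\quad(l<j),\qquad f_{u_j}=0.$$
In each subtree hanging from this path, the curves will be vertical translates of one another. Arrange them as a binary search tree by height, with leaf labels alternating from bottom to top. The curves are as follows.

- In the lower subtrees of $u_1,\dots,u_{j-1}$, use distinct constants in $(\theta,2\theta)$, where $0<2\theta<\min_l\max_J(-\psi_l)$. Near a maximum of $-\psi_l$, points at these heights reach the lower subtree of $u_l$. So each of these curves has the required arc.
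- Call the $2^{d-j+1}-2$ branch nodes below $u_j$ *amplifiers*. Use $\delta(\psi_j+c_v)$ in the upper subtree of $u_j$, and $-\delta(\psi_j+c_v)$ in the lower one. The constants $c_v>0$ are distinct, and so small that $\psi_j+c_v$ retains $\rho$ simple zeros in $I_j$. The constant $\delta>0$ is chosen last, sufficiently small.

We claim that every amplifier $v$ has $\rho$ pins with every path node.

For $l<j$, the curve of $v$ crosses $-\psi_l$ transversally near each of the $\rho$ zeros in $I_l$. The crossing has height $O(\delta)$. It lies above the other curves $-\psi_{l'}$ of the path and below the constant curves. Since $\psi_j>0$ there, it lies strictly on the side of $u_j$ that contains $v$, and on no other amplifier. Locally, the label is constant below $-\psi_l$, and above it the label changes across $v$.

For $l=j$, take the $\rho$ zeros of $\psi_j+c_v$ in $I_j$. These crossings lie above all earlier path curves and below the constant curves. They lie on no other amplifier, because the $c_v$ are distinct. The label changes across $v$ on one side of $u_j$ and is locally constant on the other. This proves the claim.

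**An error-correcting map.** For $\zeta\in\mathbb R^{Gj}$, let $R_\zeta$ be the univariate polynomial of degree below $Gj$ with coefficient vector $\zeta$. Choose pairwise distinct reals $\omega_{v,i}$, for amplifiers $v$ and $1\le i\le\kappa$. Define linear maps
$$H_v\zeta=\sum_{i=1}^{\kappa}R_\zeta(\omega_{v,i})\,e_i\in V.$$
This is a Reed–Solomon code over the reals. If $\zeta\ne0$, fewer than $Gj/\kappa$ amplifiers have $H_v\zeta=0$.

Let $u\ne u'$ be path nodes, and let $\Delta,\Delta'\in V$ and $\zeta$ be nonzero. By Fact 1, a nonzero $H_v\zeta$ is nonzero on at least $\rho-\kappa+1$ of the pins of $v$ with $u$. The function $\Delta$ has at most $G-1$ positive zeros. So it vanishes on all of those pins for at most $(G-1)/(\rho-\kappa+1)$ amplifiers $v$. The same holds for $u'$ and $\Delta'$.

By (6), some amplifier $v$ escapes all three exceptions. It has a pin $\pi$ with $u$ and a pin $\pi'$ with $u'$ at which the products below are nonzero. By homogeneity and compactness of the unit spheres, there is a constant $\gamma>0$ such that $v,\pi,\pi'$ can always be chosen with
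$$
\begin{aligned}
|\Delta(\xi_\pi)|\,|(H_v\zeta)(\xi_\pi)|&\ge\gamma\|\Delta\|\|\zeta\|_\infty,\\
|\Delta'(\xi_{\pi'})|\,|(H_v\zeta)(\xi_{\pi'})|&\ge\gamma\|\Delta'\|\|\zeta\|_\infty.
\end{aligned}\tag{7}
$$

**The settings.** For each $z\in\{0,\dots,s-1\}^{j\times G}$, let $\zeta(z)$ have entries $\{z_{l,i}\sqrt2\}$. For a small constant $c>0$, put
$$q_{u_l}=\frac cs\sum_{i=1}^Gz_{l,i}\,e_i,\qquad q_v=c\,H_v\zeta(z)\ \text{ for amplifiers }v,$$
and put $q_v=0$ at all other nodes. This gives $s^{Gj}$ settings.

For $z\ne z'$, let $S$ be the set of path nodes at which the two settings differ. It is nonempty, and any of its nodes satisfies (b).

For (a), put $\zeta=\zeta(z')-\zeta(z)$. If $u_l\in S$, choose $i$ with $z_{l,i}\ne z'_{l,i}$. Then $\|\Delta_{u_l}\|=\Omega(|z_{l,i}-z'_{l,i}|/s)$, and (5) gives
$$\|\Delta_{u_l}\|\,\|\zeta\|_\infty=\Omega(1/s).$$
For an amplifier, $\Delta_v=cH_v\zeta$. By (7), for a suitable $n=O(s)$, any two nodes of $S$ are $n$-linked to a common amplifier. Each also has $\|\Delta_{u_l}\|\ge1/n$. Thus (a) holds.

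A tree of depth at most $d$ has no more branch nodes than the frame. Theorem 4 therefore applies with $N=O(s)$. ∎

**Corollary 7 (The exponent for depth-constrained trees).** *For every $d\ge3$ and $\epsilon>0$,*
$$\Omega\big(N^{G(j(d)-2)}\big)\ \le\ L_{\mathrm{depth}}(N,d)\ \le\ O\big(N^{Gj(d)+\epsilon}\big).$$
*Moreover, put $h=d-j(d)$. If*
$$2^h\le j(d)\le\frac\rho G\,\big(2^{h+1}-2G\big),\tag{8}$$
*then $L_{\mathrm{depth}}(N,d)=\Theta\big(N^{Gj(d)}\big)$.*

*Proof.* The upper bounds are Theorem 1. By the definition of $j(d)$,
$$2^h-1\le j(d)\le2^{h+1}-1.$$

The first lower bound is trivial if $j(d)\le2$. Otherwise take $j=j(d)-2$ and $\kappa=\rho/2$. The right side of (6) is at most $4j+4$. The left side is $2^{h+3}-2\ge4j+10$.

Under (8), condition (6) holds with $j=j(d)$ and $\kappa=\rho$. ∎

Among the depths with a given $h$, the fraction satisfying (8) tends to $2\rho/G-1$ as $h$ grows. This limit is positive unless $G=4$, and it is at least $1-4/G$.

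For $d=20$ we have $j(d)=16$ and $h=4$, and (8) holds for both $G=3$ and $G=5$. The optimum is then $\Theta(N^{48})$ for planes in $\mathbb R^3$ and $\Theta(N^{80})$ for conics in $\mathbb R^2$.

## 6 Conclusion

The depth-constrained recursion of He (2025a) is not optimal, since the cost of about $\log_2d$ of its levels can be removed. Within pure dynamic programming, at most two further levels can be removed, and for many depths none can. For size-constrained trees, essentially half of the exponent $GK$ is unavoidable. Both lower bounds hold in fixed dimension and for data in general position, and neither uses a complexity hypothesis.

Our algorithm stores tables with $N^{Gj(d)}$ entries and has large constants, so its value lies in locating the exponent. Three questions remain open:

- What is the exact exponent at depths not covered by (8)?
- What happens for lines in the plane? Our frames do not exist there, because a line meets the boundary of a convex cell only twice.
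- Can cost-dependent thinning beat these bounds in the worst case?

## References

P. Auer, R. C. Holte, and W. Maass. Theory and applications of agnostic PAC-learning with small decision trees. *ICML*, 1995.

C. E. Brita, J. G. M. van der Linden, and E. Demirović. Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. *AAAI*, 2025.

T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.

B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9, 1993.

G. Das and M. T. Goodrich. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. *Computational Geometry*, 8, 1997.

N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

S. B. Gashkov and I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics*, 203, 2012.

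E. Gorbachev and M. Künnemann. Combinatorial designs meet hypercliques: Higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$. arXiv:2303.08612, 2023.

M. Grigni, V. Mirelli, and C. H. Papadimitriou. On the difficulty of designing good classifiers. *SIAM Journal on Computing*, 30, 2000.

X. He. Foundational theory for optimal decision tree problems. I. Algorithmic and geometric foundations. arXiv:2509.11226, 2025a.

X. He. Optimal hypersurface decision trees. arXiv:2509.12057, 2025b.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57, 2015.

K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

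S. G. Kobourov, M. Löffler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, and J. Wulms. The influence of dimensions on the complexity of computing decision trees. *AAAI*, 2023.

T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901, 2021.

M. Künnemann. A tight (non-combinatorial) conditional lower bound for Klee's measure problem in 3D. *FOCS*, 2022.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2, 1976.
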